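# Robust total variation regression with heavy-tailed design: sharp rates and a Rademacher–Menshov logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case squared error of minmax median-of-means (MOM) estimators for the Huber loss with a total variation penalty. The design is isotropic in $\mathbb R^p$ with $q\ge2$ moments, the oracle has at most $s$ jumps with $2\le s\le cp$, a local Bernstein condition holds, and the sample size $N$ is large enough for the rates to be below a small constant. An estimator with $K$ blocks is required to succeed with probability $1-2e^{-cK}$ against $3K/7$ outliers. Chinot, Lecué and Lerasle obtained the bound $\sqrt{sp}/N$ for subgaussian designs. We show that no tuning improves it, and that it holds as soon as $q>2$. For $q=2$ the exact rate is $\sqrt{sp}\log(ep/s)/N$, and the logarithm is that of the Rademacher–Menshov theorem. A weighted Haar norm removes it, and no convex penalty fixed in advance beats $\sqrt{sp}/N$ under two moments. Empirical risk minimization with the total variation penalty needs three moments to reach $\sqrt{sp}/N$ at all these sample sizes, even on clean data and at constant confidence. The upper bounds hold for all convex Lipschitz losses.

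## 1. Introduction

Minmax MOM estimators [11] are robust substitutes for regularized empirical risk minimizers (RERM). They are designed to keep subgaussian performance when the data are heavy-tailed or corrupted. Chinot, Lecué and Lerasle [5] analysed them for all convex Lipschitz losses and all regularization norms, in terms of a local Rademacher complexity. For the LASSO and SLOPE, a theorem of Mendelson [16] bounds this complexity by a Gaussian mean width under $\log p$ moments. That theorem needs a symmetry which the total variation (TV) norm lacks. The TV rate $\sqrt{sp}/N$ of [5, Section 6.5] is therefore proved only for subgaussian designs, and it comes without a lower bound.

Related questions have been studied in other settings. For noiseless Gaussian measurements, Cai and Xu [3] showed that TV minimization needs $\sqrt{sp}$ observations in the worst case, up to a logarithm. Well separated jumps need far fewer [8]. Lecué and Mendelson [12] used spiky designs to show that basis pursuit suffers from a lack of moments, and [7] studies restricted eigenvalues under heavy tails. Rademacher complexities can be avoided by changing the procedure, using a nonconvex sparsity constraint [6] or generic chaining [1]. To our knowledge, no sharp rate was known for TV regularization under a heavy-tailed design.

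This paper shows how far both the rate and the assumption of [5] can be improved. The table gives $N$ times the worst-case squared error, up to constants, for the Huber loss and an isotropic design with $q$ moments, under a local Bernstein condition. Each entry is both an upper and a lower bound, for $2\le s\le cp$ and $N$ larger than a multiple of the entry. RERM is evaluated on clean data at constant confidence. Minmax MOM is evaluated for the best $K$, at the confidence level and outlier tolerance that [5] attaches to $K$.

| Moments | RERM, TV | Minmax MOM, TV | Minmax MOM, best fixed convex penalty |
|---|---|---|---|
| $q=2$ | $p$ | $\sqrt{sp}\,\log(ep/s)$ | $\sqrt{sp}$ |
| $2<q<3$ | $\sqrt{sp}+\frac sN(Np/s)^{2/q}$ | $\sqrt{sp}$ | not studied |
| $q\ge3$, or subgaussian | $\sqrt{sp}$ | $\sqrt{sp}$ | not studied |

The logarithm has a classical origin. The dual of the TV norm is the largest partial sum of the coordinates, and the coordinates of an isotropic vector form an orthonormal system. Maximal partial sums of such systems obey the Rademacher–Menshov inequality, whose logarithm is sharp [9]. We show that the median does not remove it.

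The median does remove the polynomial loss of RERM. Its benefit is thus visible in the rate itself, and not only in the deviation probability.

The lower bounds start from the observation that every minmax MOM estimator is a RERM for some weighting of the blocks. We then construct samples on which all weightings and all regularization parameters fail together.

Section 2 describes the setting. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. The proofs are given in Sections 6–9.

## 2. Setting and notations

Let $(X,Y)\in\mathbb R^p\times\mathbb R$ have law $P$, and write $\ell_t(x,y)=\ell(\langle x,t\rangle,y)$ for the loss of $t\in\mathbb R^p$. Let $t^*$ be the risk minimizer, or oracle, and put $\mathcal L_h=\ell_{t^*+h}-\ell_{t^*}$. The Euclidean norm is $|\cdot|$, and $\Pi_E$ is the orthogonal projection onto $E$. The letters $c,C$ denote positive absolute constants that may vary, and $\lesssim,\asymp$ hide such constants.

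Put $(Dt)_i=t_i-t_{i-1}$ with $t_0=0$, and $\|t\|_{TV}=\|Dt\|_1$.

**Assumption 1.** For all $y$, the function $\ell(\cdot,y)$ is convex and $L$-Lipschitz.

**Assumption 2.** $X$ is isotropic, that is $\mathbb E\langle X,t\rangle^2=|t|^2$ for all $t$. Moreover, $\|\langle X,t\rangle\|_{L_a}\le\kappa\sqrt a\,|t|$ for all $t$ and all finite $a\in[2,q]$.

Here $\kappa\ge1$. For $q=2$ only isotropy is required, and $q=\infty$ is the subgaussian case.

**Assumption 3.** $Dt^*$ has at most $s$ nonzero coordinates, where $1\le s\le p$, and $|h|^2\le A\,P\mathcal L_h$ whenever $|h|\le1$.

The inequality is a local Bernstein condition as in [5]. The upper bounds use it only on the sphere whose radius $r$ is the rate.

The data are $N$ independent copies of $(X,Y)$, some of which an adversary may replace by outliers after seeing the sample. They are split into $K$ blocks $B_k$ of equal size $m=N/K$. Let $P_{B_k}g$ be the mean of $g$ on $B_k$, and let $\mathrm{MOM}_K[g]$ be the median of these means (the midpoint of the two central values if $K$ is even). For a convex penalty $R:\mathbb R^p\to[0,\infty)$ and $\lambda\ge0$, a minmax MOM estimator is any
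$$
\hat t\in\operatorname*{argmin}_t\Phi(t),\qquad \Phi(t)=\sup_{t'}\big\{\mathrm{MOM}_K[\ell_t-\ell_{t'}]+\lambda(R(t)-R(t'))\big\}.\tag{1}
$$
For $K=1$, this is the RERM.

We need one more norm. Let $p'$ be the smallest power of two with $p'\ge p$, and pad vectors with zeros up to length $p'$. For a dyadic interval $I$ with $|I|\ge2$, the Haar vector $\phi_I$ equals $|I|^{-1/2}$ on the left half of $I$, $-|I|^{-1/2}$ on the right half, and $0$ elsewhere. Let $\phi_0$ be the constant unit vector. With $t_I=\langle t,\phi_I\rangle$, put
$$
\|t\|_H=|\langle t,\phi_0\rangle|+\sum_I|I|^{-1/4}|t_I| .
$$

## 3. Upper bounds under weak moment assumptions

### 3.1 Minmax MOM estimators

**Theorem 1.** *Let Assumptions 1–3 hold, let $K\le p$, and suppose there are at most $3K/7$ outliers. Consider one of the following cases:*

1. *$R=\|\cdot\|_{TV}$, $q=2$ and $\Lambda=\log(ep/K)$;*
2. *$R=\|\cdot\|_{TV}$, $q>2$ and $\Lambda$ is a suitable constant depending on $(q,\kappa)$;*
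3. *$R=\|\cdot\|_H$, $q=2$ and $\Lambda=1$.*

*For a large enough absolute constant $C$, set*
$$
r^2=CA^2L^2\Big(\frac KN+\Lambda^2\frac{sp}{NK}\Big),\qquad \lambda=\frac r{40A\sqrt s},
$$
*and assume $r\le1$. With probability at least $1-2e^{-K/5000}$, every solution of (1) satisfies*
$$
R(\hat t-t^*)\le60\sqrt s\,r,\qquad |\hat t-t^*|\le3r,\qquad P\mathcal L_{\hat t-t^*}\le 3r^2/A.\tag{2}
$$

**Remark 1.** With $K\asymp\sqrt{sp}$, case 2 gives the rate of [5, Section 6.5] under $2+\varepsilon$ moments. This is the moment condition already used in [5] to check the Bernstein condition for the Huber loss.

### 3.2 Regularized ERM

**Theorem 2.** *Let Assumptions 1–3 hold with $2\le q\le3$. Let $K=1$ and $R=\|\cdot\|_{TV}$, and suppose there are no outliers. For a large enough $C(\kappa)$, set*
$$
r^2=C(\kappa)A^2L^2\Big(\frac{\sqrt{sp}}N+\frac s{N^2}\Big(\frac{Np}s\Big)^{2/q}\Big),\qquad\lambda=\frac r{40A\sqrt s},
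$$
*and assume $r\le1$. Then (2) holds with probability at least $0.9$.*

For $q=3$ and $N\ge\sqrt{p/s}$, the first term dominates.

## 4. Lower bounds for the Huber loss

In this section, $\ell(v,y)=H(y-v)$, where $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. Let $\mathcal P_q$ be the set of laws satisfying Assumptions 2 and 3 with $\kappa=4$ and $A=8$.

### 4.1 Main theorem

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $s\ge2$, and let $d$ satisfy $\max(K,s)\le d\le c\min(p,N)$. Consider one of the following cases:*

- *(a) $R$ is any convex penalty, $2\le q<\infty$ and $\varepsilon^2=c\,s(Np/d)^{2/q}/N^2$;*
- *(b) $R=\|\cdot\|_{TV}$, $q=2$, $d\ge\sqrt{sp}$ and $\varepsilon^2=c\,sp\log^2(ep/d)/(Nd)$;*
- *(c) $R=\|\cdot\|_{TV}$, $q=\infty$, $d\ge\sqrt{sp}$ and $\varepsilon^2=c\,sp/(Nd)$.*

*There are $P\in\mathcal P_q$ and an adversary using at most $K/10$ outliers such that, with probability at least $0.9$,*
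$$
|\hat t-t^*|>\varepsilon\quad\text{for every }\lambda\ge0\text{ and every solution }\hat t\text{ of (1)}.\tag{3}
$$
*No outlier is needed if $d\ge K\log(eK)$. In case (b) with $d=K$, the event (3) has probability at least $0.9\,e^{-K/10^4}$ on a clean sample.*

**Remark 2.** The examples are linear models $Y=\langle X,t^*\rangle+\xi$. Given $X$, the noise is symmetric and vanishes with probability at least $1/2$, so it also meets the noise condition used in [5] for the Huber loss. It is not independent of $X$. The parameter $\lambda$ may depend on the data and on $t^*$, but $R$ is fixed in advance.

### 4.2 Exact rates

Call $x$ achievable if some rule returning a solution of (1), with a possibly data-driven $\lambda$, has $|\hat t-t^*|^2\le x$ with probability at least $1-2e^{-K/5000}$ for every $P\in\mathcal P_q$ and every adversary with at most $3K/7$ outliers. Let $\mathfrak R_K(R,q)$ be the infimum of the achievable values.

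**Corollary 1.** *Let $2\le s\le cp$ and $K\ge3\cdot10^4$. Let $(\mathfrak R_K,d_*)$ be one of the pairs*
$$
\big(\mathfrak R_K(TV,2),\ \sqrt{sp}\log(ep/s)\big),\qquad
\big(\mathfrak R_K(TV,q),\ \sqrt{sp}\big)\ \text{ with }2<q\le\infty,\qquad
\big(\inf_R\mathfrak R_K(R,2),\ \sqrt{sp}\big).
$$
*If $N\ge Cd_*$, then $\mathfrak R_K\ge cd_*/N$ for every such $K$, and $\mathfrak R_K\le Cd_*/N$ when $d_*\le K\le2d_*$. For the second pair, $C$ depends on $q$. Moreover, when $\sqrt{sp}\le K\le c\min(p,N)$,*
$$
\mathfrak R_K(TV,2)\asymp\frac KN+\frac{sp}{NK}\log^2\frac{ep}K,\tag{4}
$$
*and (4) remains true if outliers are excluded from the definition.*

**Remark 3.** Take $K=1$ in Theorem 3, with $d=s$ in (a) and $d=\sqrt{sp}$ in (c). For $2\le s\le cp$ and $N\ge C\sqrt{sp}$, this shows that both terms of Theorem 2 are necessary on clean data. In particular, fix $q<3$, $s=2$ and $N=p^{1/2+\eta}$ with $\eta>0$ small. As $p\to\infty$, the worst-case error of RERM tends to infinity for every tuning, while that of minmax MOM tends to zero.

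## 5. Conclusion

In the setting of Section 2, the TV rate of [5] is the exact worst-case rate of that procedure, and it needs only $2+\varepsilon$ moments. At two moments it deteriorates by exactly one logarithm. Another convex penalty can recover this logarithm and nothing more.

The lower bounds concern the procedures (1) with the Huber loss. They are not information-theoretic, and they do not cover nonconvex or design-dependent penalties. We have not determined the best convex penalty when $q>2$.

## 6. Proof of Theorem 1

Write $\|\cdot\|$ for $R$. Put $\rho=20\sqrt s\,r$, so that $\lambda\rho=r^2/(2A)$, and let $T=\{h:\|h\|\le\rho,\ |h|\le r\}$.

### 6.1 Deterministic argument

The following lemma is a version of the homogeneity argument of [5] and of the sparsity equation of [13].

**Lemma 1.** *Let $r\le1$. Suppose that, for every $h\in3T$, more than $K/2$ blocks satisfy $|(P_{B_k}-P)\mathcal L_h|\le r^2/(10A)$. Then (2) holds.*

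*Proof.* Both norms are weighted sums of absolute values of linear forms. Hence $\|t^*+h\|-\|t^*\|$ is at least $\|h\|$ minus twice the part of $\|h\|$ carried by the forms that do not vanish at $t^*$.

For TV, this part is at most $\sqrt s|Dh|\le2\sqrt s|h|$. For $\|\cdot\|_H$, at most $2s$ coefficients $t^*_I$ of each length are nonzero, so this part is at most $(1+2s\sum_{k\ge1}2^{-k/2})^{1/2}|h|\le\sqrt{6s}|h|$. In both cases,
$$
\|t^*+h\|-\|t^*\|\ge\|h\|-5\sqrt s|h| .
$$

Let $\Psi(h)=\mathrm{MOM}_K[\mathcal L_h]+\lambda(\|t^*+h\|-\|t^*\|)$. For $h\in T$, the quantity $A\Psi(h)/r^2$ is at least

- $-0.1-0.5=-0.6$ in all cases;
- $-0.1+0.375>1/4$ if $\|h\|=\rho$;
- $1-0.1-0.5>1/4$ if $|h|=r$.

Convexity on each block, corrupted or not, gives $\Psi(\alpha h)\ge\alpha\Psi(h)$ for $\alpha\ge1$. Thus $\Psi>0$ outside $T$, and $\Psi>0.75r^2/A$ outside $3T$. For $\hat h=\hat t-t^*$,
$$
\Psi(\hat h)\le\Phi(\hat t)\le\Phi(t^*)=\sup_h(-\Psi(h))\le0.6r^2/A,
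$$
so $\hat h\in3T$. Finally, $P\mathcal L_{\hat h}\le\Psi(\hat h)+3\lambda\rho+r^2/(10A)\le3r^2/A$. ∎

### 6.2 The stochastic event

The median can ignore a small fraction of the blocks. We use this to truncate the design before applying the usual uniform MOM bound [11, 15]. Here $X_1,\dots,X_N$ is the design before corruption, and the $\sigma_i$ are independent random signs.

**Lemma 2.** *Let $\Omega\subset\mathbb R^p$ satisfy $\mathbb P(X\notin\Omega)\le K/(100N)$. Put*
$$
V=\sum_{i=1}^N\sigma_iX_i\mathbf 1_\Omega(X_i),\qquad\mathcal E=\mathbb E\sup_{h\in T}|\langle V,h\rangle| .
$$
*With probability at least $1-2e^{-K/5000}$, for every $h\in3T$, more than $K/2$ blocks of the corrupted sample satisfy*
$$
|(P_{B_k}-P)\mathcal L_h|\le CL\big(r\sqrt{K/N}+\mathcal E/N\big).
$$

*Proof.* Work first with the clean sample. For $h\in3T$, let $g_h=\mathcal L_h\mathbf 1_\Omega(X)$. Then $\|g_h\|_{L_2}\le3Lr$, and $|P\mathcal L_h-Pg_h|\le3Lr\sqrt{K/N}$ by the Cauchy–Schwarz inequality. Let
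$$
Z=\sup_{h\in3T}\sum_k\min\big(1,|(P_{B_k}-P)g_h|/\Delta\big).
$$
Apply symmetrization and contraction [14], first to the blocks and then to the observations. This gives $\mathbb EZ\le(K/\Delta)(3Lr\sqrt{K/N}+CL\mathcal E/N)$. Choose $\Delta$ to make the right side equal to $K/100$.

By the bounded differences inequality, $Z\le K/50$ except with probability $e^{-K/5000}$. By Hoeffding's inequality, at most $K/50$ blocks contain a point outside $\Omega$, with the same exceptional probability. Outliers affect at most $3K/7$ further blocks, and $2/50+3/7<1/2$. ∎

By Lemmas 1 and 2, it remains to find $\Omega$ such that
$$
\mathcal E\lesssim r\sqrt{NK}+\rho\Lambda\sqrt{Np/K}.\tag{5}
$$

**Lemma 3.** *Let $W$ be a sum of independent symmetric vectors in a Euclidean space, each of norm at most $b$. If $\mathbb E|W|^2\le v\le b^2$, then*
$$
\mathbb E\,|W|^2\mathbf 1\{|W|>31b\}\le Cv(v/b^2)^7.
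$$

*Proof.* The Hoffmann-Jørgensen inequality [14, Proposition 6.7] gives $\mathbb P(|W|>2x+b)\le4\mathbb P(|W|>x)^2$. Four iterations from $x=b$ yield $\mathbb P(|W|>31b)\le(4v/b^2)^{16}$. Also $\mathbb E|W|^4\le3v^2+b^2v\le4b^4$. Conclude by the Cauchy–Schwarz inequality. ∎

### 6.3 Haar decomposition

Haar expansions were used for Gaussian designs in [3]. Let $K'$ be the smallest power of two with $K'\ge K$, and let $J=\log_2(p'/K')\lesssim\log(ep/K)$. For $1\le j\le J$, *level $j$* consists of the dyadic intervals of length
$$
l_j=2^{1-j}p'/K'\le4p/(K2^j).
$$
There are at most $K2^j$ of them. Below, $I$ ranges over these levels and $j$ denotes the level of $I$.

The orthogonal complement of these $\phi_I$ has dimension $K'$, so it contributes at most $r\sqrt{2NK}$ to $\mathcal E$. We may assume $J\ge1$, and we must bound $\mathbb E\sup_T\sum_I|V_Ih_I|$.

Padding at most doubles the TV norm. Writing the padded vector as $h=\sum_x(Dh)_x\mathbf 1_{[x,p']}$, we get
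$$
|h_I|\le\tfrac12\sqrt{l_j}\sum_{x\in I}|(Dh)_x| .\tag{6}
$$
In the TV cases, the sum of $|h_I|$ over level $j$ is therefore at most $\rho\sqrt{l_j}$ for $h\in T$.

Suppose that each $W_I$ is a sum of independent symmetric variables bounded by $\tau_j\ge\sqrt N2^{j/4}$, and that $\mathbb EW_I^2\le N$. Lemma 3 gives
$$
\sum_I\mathbb EW_I^2\mathbf 1\{|W_I|>31\tau_j\}\lesssim\sum_jK2^jN2^{-7j/2}\lesssim NK.
$$
Using $|h|\le r$ on these large coefficients, we obtain
$$
\mathbb E\sup_T\sum_I|W_Ih_I|\lesssim r\sqrt{NK}+\sup_T\sum_I\tau_j|h_I| .\tag{7}
$$

### 6.4 Cases 2 and 3

In both cases, take $\Omega=\{x:|x_I|\le\tau_j\text{ for all }I\}$ and apply (7) to $W_I=V_I$.

In case 2 we may assume that $q$ is finite. Let $\tau_j=C'\sqrt N\,2^{j(1/4+1/(2q))}$ with $C'\ge1$. By Markov's inequality,
$$
\mathbb P(X\notin\Omega)\le\frac KN\Big(\frac{\kappa\sqrt q}{C'}\Big)^q\sum_{j\ge1}2^{-j(q-2)/4}\le\frac K{100N}
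$$
for $C'=C'(q,\kappa)$ large enough. The last term of (7) is at most
$$
\rho\sum_j\tau_j\sqrt{l_j}\le2C'\rho\sqrt{Np/K}\sum_{j\ge1}2^{-j(q-2)/(4q)} .
$$
This proves (5).

In case 3, let $\tau_j=25\sqrt{Np/K}\,l_j^{-1/4}$, which exceeds $\sqrt N2^{j/4}$. By Chebyshev's inequality,
$$
\mathbb P(X\notin\Omega)\le\sum_j\frac{2p}{l_j\tau_j^2}=\frac{2K}{625N}\sum_jl_j^{-1/2}\le\frac K{100N}.
$$
The last term of (7) is at most $25\rho\sqrt{Np/K}$, which again proves (5).

### 6.5 Case 1

With two moments, we truncate all levels jointly. Let $b=10\sqrt J$ and
$$
\Omega=\Big\{x:\sum_I\frac{x_I^2}{N2^j}\le b^2\Big\}.
$$
At $x=X$ the sum has mean at most $JK/N$, so $\mathbb P(X\notin\Omega)\le K/(100N)$.

Split the levels into groups $j_0\le j<2j_0$, with $j_0=1,2,4,\dots$ at most $J$. A *branch* of a group is the set of its intervals that contain a given point. The group has at most $K2^{2j_0}$ branches. To each branch, attach the vector
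$$
W=\big(V_I/\sqrt{N2^j}\big)_{I\in\text{branch}} .
$$
It satisfies the assumptions of Lemma 3 with $v=2^{1-j_0}$. Call an interval *bad* if it belongs to a branch with $|W|>31b$, and *good* otherwise. Then
$$
\mathbb E\sum_{I\text{ bad}}V_I^2\lesssim\sum_{j_0}K2^{2j_0}\cdot N2^{2j_0}\cdot2^{-8j_0}\lesssim NK .
$$
The bad intervals thus contribute at most $Cr\sqrt{NK}$ to $\mathcal E$.

On any branch, either all intervals are bad or $|W|\le31b$. So the good coordinates of $W$ have $\ell_1$ norm at most $31b\sqrt{j_0}$. By (6), for $h\in T$,
$$
\sum_{I\text{ good}}|V_Ih_I|\le\rho\max_x\sum_{I\ni x,\ I\text{ good}}\sqrt{l_j}\,|V_I|
\le2\rho\sqrt{\frac{Np}K}\sum_{j_0}31b\sqrt{j_0}\lesssim\rho J\sqrt{\frac{Np}K}.
$$
This proves (5) and Theorem 1. ∎

## 7. Proof of Theorem 2

Let $V=\sum_i\sigma_iX_i$ and $M=(Np/s)^{1/q}$. Use the decomposition of Section 6.3 with $d=\lceil\sqrt{sp}\rceil$ in place of $K$, and put
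$$
\tau_j=\sqrt N2^{j/4}+Ml_j^{-3/4}.
$$
Write $V_I=W_I+W_I'$, where $W_I$ collects the summands of absolute value at most $\tau_j$. Since $2\le q\le3$,
$$
\mathbb E\sum_I(W_I')^2\le C(\kappa)N\sum_j\frac p{l_j}\tau_j^{2-q}\le C(\kappa)NpM^{2-q}\sum_jl_j^{-1/4}\le C'(\kappa)\,sM^2 .
$$
Apply (7) to the $W_I$, and note that $\sum_j\tau_j\sqrt{l_j}\lesssim\sqrt{Np/d}+M$. Since $\rho=20\sqrt s\,r$, we get
$$
\mathbb E\sup_T|\langle V,h\rangle|\le C''(\kappa)\,r\big(\sqrt N(sp)^{1/4}+\sqrt sM\big).
$$
By symmetrization, contraction and Markov's inequality, the hypothesis of Lemma 1 holds for $K=1$ with probability at least $0.9$. ∎

## 8. Proof of Theorem 3

Let $n=\lceil C_1d\rceil$, where $C_1$ is a large absolute constant. The constant $c$ of the theorem is chosen small after $C_1$. Let $\psi=H'$, which clips its argument to $[-1,1]$.

The proof plays the bias of a large penalty against the overfitting allowed by a small one, as in Bellec's lower bounds for penalized least squares [2]. The use of spiky designs goes back to [12].

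### 8.1 A first-order condition

**Lemma 4.** *If $\hat t$ solves (1), there are weights $w_k\ge0$ summing to one such that*
$$
z:=\sum_i\omega_i\psi(Y_i-\langle X_i,\hat t\rangle)X_i\in\lambda\,\partial R(\hat t),\qquad\text{where }\omega_i=w_k/m\text{ for }i\in B_k.\tag{8}
$$

*Proof.* Let $F_k(t)=P_{B_k}\ell_t+\lambda R(t)$. Since $F_k\ge0$, the function $\Phi$ is finite. If some $t$ had $F_k(t)\le F_k(\hat t)-\eta$ for all $k$, with $\eta>0$, then $\Phi(t)\le\Phi(\hat t)-\eta$, which is impossible.

Hence the open convex set $\{y\in\mathbb R^K:\exists t\ \forall k,\ y_k>F_k(t)-F_k(\hat t)\}$ does not contain $0$. A separating hyperplane provides weights for which $\hat t$ minimizes $\sum_kw_kF_k$. The optimality condition of this convex problem is (8). ∎

### 8.2 A family of distributions

Let $u$ be a unit vector and $U$ a subspace of $u^\perp$. Let $\Xi$ be a symmetric law on $U$ with covariance $4\sigma^2\Pi_U$, where $\sigma^2\le1/2$, and let $B>0$. Put $Y=\langle X,t^*\rangle+\xi$, where:

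- with probability $1/4$, $X=\pm2u$ and $\xi=0$;
- with probability $1/2$, $X\sim\mathcal N\big(0,2(\Pi_{u^\perp}-\sigma^2\Pi_U)\big)$ and $\xi=0$;
- with probability $1/4$, $X\sim\Xi$ and, independently, $\xi$ equals $0,B,-B$ with probabilities $1/2,1/4,1/4$.

The design is isotropic. The third component contributes a nonnegative amount to $P\mathcal L_h$, by symmetry and convexity. Also $H(ax)\ge a^2H(x)$ for $|a|\le1$. So, for $|h|\le1$ and a standard Gaussian $\gamma$,
$$
P\mathcal L_h\ge\tfrac14H(2)\langle u,h\rangle^2+\tfrac12\mathbb EH(\gamma)\,|\Pi_{u^\perp}h|^2\ge|h|^2/8,
$$
because $\mathbb EH(\gamma)\ge\sqrt{2/\pi}-1/2$. Thus $t^*$ is the oracle and the Bernstein condition holds with $A=8$.

Only the first component has a coordinate along $u$. Consequently, if $|\hat t-t^*|\le\varepsilon$, the vector in (8) satisfies
$$
|\langle z,u\rangle|\le4\varepsilon.\tag{9}
$$
The outliers will have their design in $U$, so they preserve (9).

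### 8.3 Choice of the oracle

**Lemma 5.** *Let $\varepsilon>0$. For every convex $R$, there are $t^*$ with at most $s$ jumps, a unit vector $u$ with support $S$ of size at most $s$, and $h_0$ with $|h_0|\le\varepsilon$, such that the following holds. If $|h|\le\varepsilon$ and $z\in\lambda\partial R(t^*+h)$ satisfies (9) and $|z|\le10\sqrt{Np}$, then*
$$
\langle z,h-h_0\rangle\ge0\qquad\text{and}\qquad|z_j|\le\zeta:=8\varepsilon/\sqrt s\quad\text{for all }j\notin S.
$$
*For $R=\|\cdot\|_{TV}$, there is such a choice with $S=\{1,\dots,s-1\}$ for which the bound on $|z|$ is not needed and $|\sum_{j\in I}z_j|\le\zeta$ for every interval $I$.*

*Proof.* Once $t^*$ is chosen, let $h_0$ minimize $R(t^*+\cdot)$ on the ball of radius $\varepsilon$. The first conclusion then follows from the subgradient inequality.

For TV, let $(Dt^*)_i=3\varepsilon(-1)^i$ for $i\le s$, and $0$ afterwards. The first $s$ signs of $D(t^*+h)$ are those of $Dt^*$. Hence $z_i=\lambda(v_i-v_{i+1})$, where $\|v\|_\infty\le1$, $v_{p+1}=0$ and $v_i=(-1)^i$ for $i\le s$. Take $u_i=(-1)^i/\sqrt{s-1}$ on $S$. Then $\langle z,u\rangle=2\lambda\sqrt{s-1}$, so $2\lambda\le\zeta$ by (9). Sums of $z$ over intervals telescope, and are at most $2\lambda$ in absolute value.

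For general $R$, we select the worst of a finite set of atoms, in the spirit of [4]. Let $s'=\lfloor s/2\rfloor$ and $\tau=20\sqrt{Nps}$. Let $\mathcal A$ be the set of vectors in $\{0,\pm1\}^p$ with $s'$ nonzero entries. Choose $x\in\mathcal A$ maximizing $\min_{|v|\le\varepsilon}R(\tau x+v)$, and put $t^*=\tau x$ and $u=x/\sqrt{s'}$.

For each $y\in\mathcal A$, there is $v$ with $|v|\le\varepsilon$ and $R(\tau y+v)\le R(t^*+h)$. Therefore
$$
\langle z,y-x\rangle\le2\varepsilon|z|/\tau\le\varepsilon/\sqrt s .
$$
Take $y=x-x_ie_i\pm e_j$ with $j\notin S$, and average over $i\in S$. Since $s'\ge s/3$, this gives $|z_j|\le\langle z,u\rangle/\sqrt{s'}+\varepsilon/\sqrt s\le\zeta$. ∎

### 8.4 The noiseless observations cannot cancel the noise

We will contradict Lemma 5 using the noisy observations. The difficulty is that $w$ and $h$ depend on the whole sample and that $p$ may exceed $N$. So we must show that the noiseless Gaussian observations cannot cancel the noisy terms of (8).

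For $a\in\mathbb R^N$, put $\|a\|_*=\sqrt m\sum_k|a_{B_k}|$. For a standard Gaussian vector $\gamma\in\mathbb R^N$,
$$
\sum_i|a_i\gamma_i|\le\|a\|_*+Z|a|,\qquad Z^2=\sum_k(|\gamma_{B_k}|-\sqrt m)_+^2 .\tag{10}
$$
Here $\mathbb EZ^2\le K$, because $|\gamma_{B_k}|$ has mean at most $\sqrt m$ and variance at most $1$.

**Lemma 6.** *Let $\Gamma$ be an $n'\times N$ standard Gaussian matrix with $n'\ge C_1K$. With probability at least $0.99$, for all $a\in\mathbb R^N$,*
$$
\big||\Gamma a|-\sqrt{n'}|a|\big|\le\tfrac12\sqrt{n'}|a|+C\|a\|_* .
$$

*Proof.* Let $\mathcal T=\{a:\frac12\sqrt{n'}|a|+C_2\|a\|_*\le1\}$. The matrix deviation inequality [18, Theorem 9.1.1] states that
$$
\mathbb E\sup_{\mathcal T}\big||\Gamma a|-\sqrt{n'}|a|\big|\lesssim\mathbb E\sup_{\mathcal T}|\langle\gamma,a\rangle| .
$$
By (10), the right side is at most $1/C_2+2\sqrt{K/n'}$. Take $C_1$ and $C_2$ large, then use Markov's inequality and homogeneity. ∎

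Now partition the observations into three sets:

- on $\mathcal I_1$, $X_i=\pm2u$ and $\xi_i=0$;
- on $\mathcal I_2$, $\xi_i=0$ and the $X_i$ are independent centered Gaussian vectors of $u^\perp$, with covariance at most $2\,\mathrm{Id}$ and $\Pi_UX_i\sim\mathcal N(0,\nu\Pi_U)$ for a common $\nu\in[1,2]$;
- on $\mathcal I_3$, $X_i\in U$.

Condition on the partition and on all data outside $\mathcal I_2$. For $h\in\mathbb R^p$ and weights $w$, let $z$ be the sum in (8) at the point $t^*+h$, and let $b$ be its part indexed by $\mathcal I_3$.

**Proposition 1.** *Fix an integer $l\ge1$, a number $\Theta\ge l$ and a vector $h_0$ with $|h_0|\le\varepsilon$. Fix subspaces $E_0,E_1,E_2$ of $U$ such that*
$$
E_0\perp E_1,\qquad\dim E_0=n,\qquad\dim E_1\le4nl,\qquad\dim E_2\le4n.
$$
*With conditional probability at least $0.96$, the following holds for all $w$ and all $|h|\le\varepsilon$. If $\langle z,h-h_0\rangle\ge0$, $b\in E_1$ and*
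$$
|\Pi_{E_0}z|\le\varepsilon\Theta,\qquad|\Pi_{E_1}z|\le\varepsilon\Theta l,\qquad|\Pi_{E_2}z|\le\varepsilon\Theta,\tag{11}
$$
*then $|\Pi_{E_2}b|\le C\varepsilon\Theta$.*

*Proof.* Let $a_i=-\omega_i\psi(\langle X_i,h\rangle)$ on $\mathcal I_2$ and $a_i=0$ elsewhere. Put $g=\sum_ia_iX_i$ and $\alpha=\|a\|_*$. Then $z=\beta u+g+b$ with $|\beta|\le4\varepsilon$.

Apply Lemma 6 in each of the three subspaces, completing the matrices with independent Gaussian entries where necessary. Apply (10) to the variables $\langle X_i,h_0\rangle$, $i\in\mathcal I_2$, whose variances are at most $2\varepsilon^2$. With probability at least $0.96$, for all $a$ supported on $\mathcal I_2$,
$$
\begin{aligned}
\sqrt n|a|&\lesssim|\Pi_{E_0}g|+\alpha, & |\Pi_{E_1}g|&\lesssim\sqrt{nl}|a|+\alpha,\\
|\Pi_{E_2}g|&\lesssim\sqrt n|a|+\alpha, & |\langle g,h_0\rangle|&\lesssim\varepsilon(\sqrt n|a|+\alpha).
\end{aligned}
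$$
Since $\Pi_{E_0}g=\Pi_{E_0}z$, the first bound gives $\sqrt n|a|\lesssim\varepsilon\Theta+\alpha$. Since $b=\Pi_{E_1}(z-g)$, the second then gives $|b|\lesssim l(\varepsilon\Theta+\alpha)$.

Next, use successively Jensen's inequality, the bound $\psi(x)^2\le x\psi(x)$ and the hypothesis $\langle z,h-h_0\rangle\ge0$:
$$
\alpha^2\le\sum_{i\in\mathcal I_2}\omega_i\psi(\langle X_i,h\rangle)^2\le-\langle g,h\rangle\le|\langle g,h_0\rangle|+2\varepsilon(4\varepsilon+|b|)\lesssim\varepsilon l(\varepsilon\Theta+\alpha).
$$
As $l\le\Theta$, this forces $\alpha\lesssim\varepsilon\Theta$. Hence $|\Pi_{E_2}b|\le|\Pi_{E_2}z|+|\Pi_{E_2}g|\lesssim\varepsilon\Theta$. ∎

### 8.5 Cases (a) and (b)

The next lemma is an orthogonal version of the Hilbert matrix behind Menshov's counterexample [9].

**Lemma 7.** *For every $l\ge1$, the space $\mathbb R^l$ has an orthonormal basis in which each vector $\theta$ satisfies $|\sum_{i\in I}\theta(i)|\ge\pi^{-1}\log(1+l/2)$ for some interval $I$ with $|I|\ge l/2$.*

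*Proof.* For $1\le y,i\le l$, let $x=y-i+1/2$ and $\theta_y(i)=1/(l\sin(\pi x/l))$. Summing a geometric series gives
$$
\mathrm i\,\theta_y(i)=\frac1l\sum_{k=0}^{l-1}e^{2\pi\mathrm i(k+1/2)x/l}.
$$
The right side is the $(y,i)$ entry of $F\Delta F^*$, where $F_{yk}=l^{-1/2}e^{2\pi\mathrm i(k+1/2)y/l}$ is unitary and $\Delta$ is diagonal with entries of modulus one. So the $\theta_y$ are orthonormal.

The vector $\theta_y$ is positive on $[1,y]$ and negative on $[y+1,l]$, and $|\theta_y(i)|\ge1/(\pi|x|)$. Take the longer of these two intervals. ∎

**The law.** Take $l=1$ in case (a), and $l=\lfloor(p/d)^{1/3}\rfloor$ in case (b). In both cases $sl^3\le n$. Put
$$
M=\tfrac13(Np/n)^{1/q},\qquad B=1+\varepsilon M,
$$
and take $t^*,u,h_0,S$ from Lemma 5. Cut the complement of $S$ into as many intervals of length $l$ as possible, and call them *segments*. For small $c$, their number $Q$ satisfies $Ql\ge p/2$ and $Q\ge10^4n$, and we have $8n\le N$.

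Let $U$ be the space of vectors supported on the segments, with the basis of Lemma 7 on each segment. Under $\Xi$, the vector is $\pm M\theta$ with probability $8n/N$, where the basis vector $\theta$ and the sign are uniform. Otherwise it is $0$. An observation with $X_i=\pm M\theta$ is called a *spike*.

We have $\sigma^2=2nM^2/(NQl)\le4/9$. For $|t|=1$, spikes contribute at most $2nM^q/(NQl)\le1$ to $\mathbb E|\langle X,t\rangle|^q$. Hence $\|\langle X,t\rangle\|_{L_a}\le3+\sqrt{2a}\le4\sqrt a$ for $2\le a\le q$, and $P\in\mathcal P_q$.

**The configuration of spikes.** Call a spike *useful* if its noise is nonzero and no other spike lies in its segment. Let $\mu=n/K\ge C_1$. We want the following configuration:
$$
\text{there are at most }4n\text{ spikes, and each block has at least }\mu/4\text{ useful ones.}\tag{12}
$$

The clean sample has at most $3n$ spikes with probability at least $0.99$. The number $n_k$ of noisy spikes in $B_k$ is binomial with mean $\mu$, so $\mathbb P(n_k<\mu/2)\le e^{-\mu/8}$.

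Condition on the indices of the spikes and on their noises, and suppose there are at most $3n$ spikes. Reveal their segments one at a time, ending with the $n_k$ noisy spikes of $B_k$. Each of these hits an occupied segment with conditional probability at most $10^{-3}$, and each hit spoils at most two of them. The probability of $n_k/4$ hits or more is at most $2^{n_k}10^{-3n_k/4}\le e^{-n_k}$. Therefore the event that there are at most $3n$ spikes and that $B_k$ has fewer than $\mu/4$ useful ones has probability at most $2e^{-\mu/8}$.

In each such deficient block, the adversary replaces the first $\lceil\mu/4\rceil$ observations by noisy spikes in distinct empty segments. This yields (12). The expected number of replacements is at most $2K\mu e^{-\mu/8}\le K/1000$. So more than $K/10$ are required with probability at most $0.01$, and in that case the adversary does nothing. If $d\ge K\log(eK)$, then $2Ke^{-\mu/8}\le0.01$ and the adversary is not needed.

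When $d=K$, the configuration (12) also occurs on a clean sample if every block has at least $\mu/2$ noisy spikes and at most $3\mu$ spikes, and all spikes lie in distinct segments. For $C_1$ large and then $c$ small, this has probability at least
$$
(1-2e^{-\mu/8})^K(1-3n/Q)^{3n}\ge e^{-K/10^4}.
$$

None of these operations depends on the values of the Gaussian vectors.

**The contradiction.** Assume (12). Let $\mathcal I_2$ be the remaining observations of the second component. Define:

- $E_0$, the span of the indicators of $n$ empty segments;
- $E_1$, the space of vectors supported on occupied segments;
- $E_2$, the span of the indicators of the intervals that Lemma 7 attaches to the useful spikes.

Let $\Theta=24\sqrt{n/(sl)}$, which is at least $l$, and work on the event of Proposition 1. In case (a), assume also that $\max_i|X_i|\le10\sqrt{Np}$. This has probability at least $0.99$, by Markov's inequality and $M\le\sqrt{Np}$, and it implies $|z|\le10\sqrt{Np}$.

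Suppose that, for some $\lambda$, a solution of (1) has $|\hat t-t^*|\le\varepsilon$. Take $w$ and $z$ from Lemma 4. Clearly $b\in E_1$. By Lemma 5, $\langle z,h-h_0\rangle\ge0$ for $h=\hat t-t^*$, and
$$
|\Pi_{E_0}z|\le\zeta\sqrt{n/l},\qquad|\Pi_{E_1}z|\le\zeta\sqrt{4nl},\qquad|\Pi_{E_2}z|\le\zeta\sqrt{8n/l}.
$$
So (11) holds, and $|\Pi_{E_2}b|\lesssim\varepsilon\sqrt{n/(sl)}$.

On the other hand, the residual of a noisy spike has absolute value at least $B-\varepsilon M=1$, so $\psi=\pm1$ there. Useful spikes are alone in their segments. By Lemma 7, (12) and $\sum_kw_k^2\ge1/K$,
$$
|\Pi_{E_2}b|^2\ge\frac{M^2\log^2(1+l/2)}{\pi^2l}\cdot\frac\mu{4m^2}\sum_kw_k^2\gtrsim\frac{nM^2\log^2(el)}{lN^2}.
$$
Together, the two bounds give $\varepsilon\gtrsim\sqrt sM\log(el)/N$. For small $c$, this contradicts the definition of $\varepsilon$ in both cases. Adding the exceptional probabilities proves (a), (b) and the corresponding statements on clean samples.

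### 8.6 Case (c)

Take $t^*,u,h_0,S$ from the TV part of Lemma 5. Let $U$ be spanned by the indicators of $2n$ disjoint intervals outside $S$, each of length $\lfloor p/(4n)\rfloor\ge p/(8n)$. Let $\Xi=\mathcal N(0,\frac43\Pi_U)$, so that $\sigma^2=1/3$, and let $B=1+10\varepsilon\sqrt{Np}$. Each of the three components satisfies the moment bound of Assumption 2, so $P\in\mathcal P_\infty$.

A block has fewer than $m/16$ noisy observations with probability at most $e^{-m/64}$. The adversary redraws each such block from the noisy part of the third component. We have $m\ge n/K\ge C_1d/K$. As above, with probability at least $0.99$, this takes at most $K/10$ replacements, and none if $d\ge K\log(eK)$.

With probability at least $0.98$, all $|X_i|$ are at most $10\sqrt{Np}$. Let $\mathcal I_3$ be the set of noisy observations. For every $|h|\le\varepsilon$, we then have
$$
b=\sum_kw_kb_k,\qquad b_k=\frac1m\sum_{i\in B_k\cap\mathcal I_3}\operatorname{sign}(\xi_i)X_i .
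$$
Given $\mathcal I_3$ and the signs, the $b_k$ are independent centered Gaussian vectors with covariances $v_k\Pi_U$, where $v_k\ge1/(12m)$. The smallest singular value of a $2n\times K$ standard Gaussian matrix exceeds $\sqrt{2n}-\sqrt K-x$ with probability at least $1-e^{-x^2/2}$ [10]. So, with probability at least $0.99$,
$$
|b|\ge\sqrt{\frac n{12m}}\,|w|\ge\sqrt{\frac n{12N}}\qquad\text{for all weights }w .
$$

Let $E_1=E_2$ be an $n$-dimensional subspace of $U$ containing the $b_k$, and let $E_0$ be its orthogonal complement in $U$. Let $\mathcal I_2$ contain the noiseless observations of the second and third components. Both kinds have $\nu=4/3$, and they are independent of these subspaces.

If a solution of (1) has $|\hat t-t^*|\le\varepsilon$, Lemmas 4 and 5 give $|\Pi_Uz|\le4n\zeta/\sqrt p=\varepsilon\Theta$, with $\Theta=32n/\sqrt{sp}\ge1$. Proposition 1 with $l=1$ then yields $\sqrt{n/N}\lesssim\varepsilon n/\sqrt{sp}$, which is false for small $c$. The exceptional probabilities sum to at most $0.08$. ∎

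## 9. Proof of Corollary 1

The upper bounds follow from Theorem 1.

We first check that the required confidence forces an error of order $K/N$ for any estimator, even without outliers. Let $X\sim\mathcal N(0,\mathrm{Id})$, with independent standard Gaussian noise. The function $v\mapsto\mathbb EH(\sqrt v\gamma)$ has derivative $\frac12\mathbb P(|\gamma|\le v^{-1/2})\ge1/4$ on $[1,2]$. So the models with $t^*=0$ and $t^*=\eta e_p$ both belong to $\mathcal P_\infty$.

Choose $\eta$ so that the Kullback divergence $N\eta^2/2$ between the two samples equals $K/10^4$. By the two-point bound [17, Theorem 2.2], any estimator errs by at least $\eta/2$, in one of the two models, with probability at least $\frac14e^{-K/10^4}$. This exceeds $2e^{-K/5000}$, so $\mathfrak R_K\gtrsim K/N$.

This settles the case $K\ge d_*$. For $K<d_*$, apply cases (b), (c) and (a) of Theorem 3, respectively, with $d=d_*$. For the first pair, use $\log(ep/d_*)\asymp\log(ep/s)$.

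Finally, the second term in the lower bound of (4) follows from case (b) with $d=K$. No outlier is needed there, since $0.9\,e^{-K/10^4}>2e^{-K/5000}$. ∎
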